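# The Value of Hidden State in Private Convex Optimization: Secret Iterates Need Fewer Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private training algorithms usually publish only their final model, and a growing literature uses this fact to sharpen their privacy analysis. However, it has been unclear whether hiding the iterates lets one solve a convex problem with substantially less data than the best algorithm that reveals them. We show that it does. We construct a class of well-conditioned convex losses in dimension $d$ for which a hidden-state gradient method solves every dataset with $O(\log(1/\delta)/\varepsilon)$ records. In contrast, every first-order method whose iterates are jointly $(\varepsilon,\delta)$-private needs $\Omega(\sqrt d/\varepsilon)$ records, even with exponentially many iterations. Under concentrated (Rényi) privacy we determine the largest possible saving: at accuracy $\alpha$, it is a factor $\Theta(1/\alpha)$.

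The lower bound uses convex losses that disclose their minimizer only at points which a private sequence of iterates cannot reach. It also applies to Noisy-SGD calibrated by the convergent privacy bound of Altschuler and Talwar.

## 1 Introduction

Differentially private models are typically trained by noisy gradient methods, whose privacy is proved by composition over the iterations [BST14, ACG+16]. Such a proof protects the entire trajectory, although usually only the last iterate is released.

Altschuler and Talwar [AT22] showed how large this discrepancy can be. For smooth convex losses on a bounded domain, the privacy loss of the last iterate of Noisy-SGD stops growing after a burn-in period, whereas that of the trajectory diverges. Their motivation was accuracy: a method that pays only for its output can train longer on problems that are not worst-case.

This compares two analyses of one algorithm. It leaves open whether another algorithm could do equally well while revealing all its iterates.

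**Question 1.1.** *Is there a class of convex losses that can be optimized from far fewer records when the iterates are hidden?*

**Question 1.2.** *If so, how large can the saving be?*

We answer the first question affirmatively. We answer the second up to a constant factor for concentrated privacy, and up to logarithms for approximate privacy at constant accuracy.

### 1.1 Previous approaches and limitations

**Sharper accounting for a fixed algorithm.** Privacy Amplification by Iteration [FMTT18] and diffusion-based analyses [CYS21, YS22] bound the privacy loss of a last iterate. The convergent bounds of [AT22] have since been sharpened [BSA24] and extended to weaker regularity [CL24, BFG25]. These results do not constrain competing algorithms. Moreover, over the class of *all* Lipschitz convex losses, composition already attains the optimal $(\varepsilon,\delta)$-private error up to logarithms [BST14].

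**Savings in running time.** Hidden iterates underlie the linear-time algorithms of [FKT20]. The closest work to ours is by Menart and Nikolov [MN25]. They show that nonsmooth optimization through a private gradient oracle requires a dimension-dependent number of gradient evaluations. These results concern time rather than data. We know of no earlier separation in sample complexity between hidden and public iterates for convex losses.

### 1.2 Contributions

Call a first-order method *hidden-state private* if its output is private. Call it *public-state private* if the list of all points at which it evaluates the losses, including its output, is private. A public-state method may store exact gradients and process them arbitrarily. The model therefore contains projected Noisy-SGD with composition accounting, under any choice of batches, clipping, momentum, adaptive stepsizes or averaging. It also contains correlated-noise methods such as [KMS+21].

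**Theorem 1.3 (Informal statement of main result).** *Let $d^{-1/3}\le\alpha\le\alpha_0$, where $\alpha_0$ is a universal constant. There is a class $\mathcal F$ of $2$-Lipschitz, $O(1/\alpha)$-smooth, $\Omega(\alpha)$-strongly convex losses on the unit ball of $\mathbb R^d$ with the following sample complexities, up to constant factors.*

| Privacy | Hidden state: sufficient for error $\alpha$ | Public state: necessary for error below $50\alpha$ |
|---|---|---|
| $(\varepsilon,\delta)$-DP | $(1/\alpha+\log(1/\delta))/\varepsilon$ | $\sqrt d/\varepsilon$ |
| $\rho$-zCDP | $(1/\alpha+\alpha\sqrt d)/\sqrt\rho$ | $\sqrt{d/\rho}$ |
| $\varepsilon$-DP | $(1/\alpha+\alpha^2 d)/\varepsilon$ | $d/\varepsilon$ |

*The upper bounds hold for every dataset from $\mathcal F$, and use $O(\alpha^{-2}\log d)$ gradient steps per record. The lower bounds allow $\exp(\alpha^2d)$ iterations.*

The formal statements are Theorems 3.1 and 4.1. At $\alpha=\alpha_0$, the condition number is constant and hiding the state removes all dependence on the dimension under approximate privacy. This saving is the largest possible up to logarithms, since $\tilde O(\sqrt d/(\alpha\varepsilon))$ records always suffice with public state [BST14]. Other choices of $\alpha$ give $d^{1/4}$ versus $d^{1/2}$ under zCDP, and $d^{1/3}$ versus $d$ under pure DP.

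Under zCDP, the saving in Theorem 1.3 is of order $1/\alpha$ for all $\alpha\ge d^{-1/4}$. Our second result shows that this cannot be improved.

**Theorem 1.4 (Informal statement of converse).** *If any $\rho$-zCDP algorithm learns a class of Lipschitz convex losses to accuracy $\alpha$ from $n\ge\rho^{-1/2}$ samples, then a public-state $\rho$-zCDP method attains empirical error $2\alpha$ from $O(n/\alpha)$ records.*

**Discussion of extensions.**

- *Noisy-SGD.* When calibrated by the bound of [AT22], Noisy-SGD obeys the public-state lower bound however long it runs (§6.1).
- *Interpolation.* The separation under approximate privacy also holds for a standard class: well-conditioned losses with a common minimizer (§6.2).
- *General-purpose methods.* An existing method, which uses only proximal steps and Gaussian noise, can beat every public-state method by a polynomial factor (§6.3).

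**Discussion of assumptions.**

- *Number of iterations.* Some bound is necessary. A method that queries a fine, data-independent net learns the losses without leaking anything.
- *The loss class.* The class $\mathcal F$ is designed for the separation. However, we make no promise about the dataset. Under such a promise, a separation could come merely from writing the answer inside each record.
- *The oracle.* The lower bound holds even if each query reveals the losses on an infinitesimal neighborhood, so higher derivatives do not help.

### 1.3 Techniques

**Lower bound.** Each loss is built from the convex hull of a small ball, centered at a secret point $x$, and a distant apex $s$, which is the minimizer. In high dimension, the nearest point of this hull to a query almost always lies on the ball. The answers therefore reveal $x$ but nothing more about $s$, until a query comes near the ball. The ball acts as a keyhole.

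A hidden-state method can look through the keyhole. A public-state method may know where it is, but going there publishes a vector correlated with $x$. Each record carries a noisy copy of $x$, so a fingerprinting argument shows that this takes $\Omega(\sqrt d/\varepsilon)$ records.

**Upper bound.** We place the origin just outside every keyhole. Then each dataset is either nearly minimized at the origin, or has a large majority of records with the same apex. A private vote finds that apex, and a one-dimensional search finishes. The apexes come from a small codebook, which keeps the vote cheap under pure and concentrated privacy.

**Converse.** The output law of a zCDP algorithm on one fixed dataset must put noticeable mass on the near-minimizers of every problem it solves. We use this law as the prior for exponential weights with noisy gradients.

### 1.4 Other related work

**Oracle lower bounds.** Masking unknown directions by concentration of measure is the idea behind the wall function of [BJL+19]. The construction in §6.3 adapts the memory lower bound of [MSSV22]; a related function appears in [MN25].

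**Privacy tools.** Fingerprinting is due to [BUV14, DSS+15], and we use a Gaussian form similar to [KLSU19]. Our upper bound is an instance of subsample-and-aggregate [NRS07, ST13]. The converse combines the probabilistic representations of [BNS13] with private mirror descent as in [TTZ14]. Private optimization under interpolation is studied in [ACCD22].

### 1.5 Organization

Section 2 collects preliminaries. Sections 3 and 4 prove the two halves of Theorem 1.3, and §5 proves the converse. Section 6 contains the extensions and §7 lists open problems. Two proofs are deferred to Appendix A.

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant. We write $B(x,r)$ for a Euclidean ball and $[0,s]$ for a segment. Except in §5, $\mathcal K=B(0,1)$ and $d$ exceeds a universal constant. We take $\varepsilon,\rho\le1$ and $\delta\le1/2$.

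### 2.1 Convex optimization

A dataset $\mathcal X=(f_1,\dots,f_n)$ is a list of convex losses. Its empirical loss is $F=\frac1n\sum_i f_i$, and the *error* of $w$ is $F(w)-\min_{\mathcal K}F$.

A *first-order method* adaptively chooses queries $w_1,\dots,w_T\in\mathcal K$. At each query it receives the value and gradient of every loss. For nonsmooth losses it receives the subgradient of least norm. Its output is $w_T$. Its memory, time and randomness are unrestricted.

We use the following standard facts; see, e.g., [BC17].

**Lemma 2.1 (Moreau envelope).** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex, and let*
$$\phi^\mu(w)=\min_y\Big\{\phi(y)+\frac{\|y-w\|^2}{2\mu}\Big\}.$$
*The minimizing $y$, called the proximal point, is continuous in $w$, and $\nabla\phi^\mu(w)=(w-y)/\mu$. The function $\phi^\mu$ is convex and $1/\mu$-smooth, with the same minimizers and minimum as $\phi$. It is $\lambda/(1+\lambda\mu)$-strongly convex if $\phi$ is $\lambda$-strongly convex. If $\phi$ has a subgradient of norm at most $2$ at $w$, then $\|y-w\|\le2\mu$ and $\phi(w)-2\mu\le\phi^\mu(w)\le\phi(w)$.*

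### 2.2 Differential privacy

Let $P,P'$ be the output laws of an algorithm on datasets that differ in one record. The algorithm is $(\varepsilon,\delta)$-DP if always $P(E)\le e^\varepsilon P'(E)+\delta$, and $\varepsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if the Rényi divergence of each order $q>1$ is at most $\rho q$.

We use these facts from [BS16]. The parameter $\rho$ adds under composition, and $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Finally, the output laws $P,Q$ on *any* two datasets of size $n$ satisfy
$$\mathrm{KL}(P\|Q)\le\rho n^2\ \text{ under $\rho$-zCDP},\qquad \mathrm{KL}(P\|Q)\le\varepsilon n\ \text{ under $\varepsilon$-DP}.\tag{2.1}$$
We combine (2.1) with a consequence of data processing: for every event $E$,
$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\log2.\tag{2.2}$$

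### 2.3 Private voting

**Lemma 2.2.** *Suppose each of $n$ records casts a vote in a finite set $S$. There are private algorithms which return $s$ with probability $0.99$ whenever at least $3n/4$ votes equal $s$, provided that $n$ is at least*

- *$C\log(1/\delta)/\varepsilon$, for $(\varepsilon,\delta)$-DP;*
- *$C\sqrt{\log(2|S|)/\rho}$, for $\rho$-zCDP;*
- *$C\log(2|S|)/\varepsilon$, for $\varepsilon$-DP.*

The first algorithm is the stability-based histogram [Vad17, §3.3]. The second adds $\mathcal N(0,1/\rho)$ to each count and returns the largest; it fails with probability at most $|S|e^{-\rho n^2/16}$. The third is the exponential mechanism [MT07].

## 3 Upper bound with hidden state

**Theorem 3.1.** *Let $d^{-1/3}\le\alpha\le\alpha_0$, and let $\mathcal F$ be the class defined in §3.1. For each privacy notion, suppose $n$ is at least $C$ times the hidden-state entry in Theorem 1.3. Then a hidden-state private method with $O(n\alpha^{-2}\log d)$ queries has error at most $\alpha$, with probability $0.9$, on every dataset in $\mathcal F^n$.*

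*The same guarantee is attainable for the population loss when the records are i.i.d. from any distribution on $\mathcal F$.*

### 3.1 The loss class

Set
$$\xi=10^{-3},\qquad r=100\alpha,\qquad \mu=\xi r/100.$$
Thus $\alpha=10\xi r$. We take $\alpha_0$ sufficiently small, and in particular $r\le\xi^2/500$.

We need a small codebook that can imitate an isotropic cloud around any center near the origin. The proof of the next lemma is in Appendix A.1.

**Lemma 3.2 (Codebook).** *There is a subset $S$ of the lattice $\frac{r}{8\sqrt d}\mathbb Z^d$, with $\log|S|\lesssim r^2d$, such that:*

1. *$1-r\le\|s\|\le1$ and $\langle s,s'\rangle\le1/2$ for all distinct $s,s'\in S$.*
2. *For each $x\in B(0,3r)$ there is a distribution $\pi_x$ on $S$ such that, for every unit vector $\theta$,*
$$\pi_x\{s:\langle\theta,s-x\rangle>r/2\}\le4e^{-r^2d/200}.$$

For a center $x$ with $\|x\|\le(2+\xi)r$ and an apex $s\in S$, let $H_{x,s}$ be the convex hull of $B(x,r)\cup\{s\}$. Define
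$$\phi_{x,s}(w)=\max\big\{\operatorname{dist}(w,H_{x,s}),\ (1-\xi)r\|w-s\|\big\}+\frac r4\|w\|^2.\tag{3.1}$$
The class $\mathcal F$ consists of the envelopes $f_{x,s}=\phi_{x,s}^\mu$.

**Observation 3.3.** *On $\mathcal K$, each $f_{x,s}$ is $2$-Lipschitz, $1/\mu$-smooth and $r/4$-strongly convex, and takes values in $[0,3]$. Its minimizer is $s$, and $f_{x,s}(s)\le r/4$.*

*Proof.* The maximum in (3.1) is convex and $1$-Lipschitz. It vanishes at $s$ and grows at rate at least $(1-\xi)r$ away from $s$. The quadratic term has gradient of norm at most $r/2$ at $s$. Hence $s$ minimizes $\phi_{x,s}$. The remaining claims follow from Lemma 2.1. ∎

### 3.2 Every mixture has a simple near-minimizer

Let $h=\xi^2/100$ and $\Lambda=\{0,h,2h,\dots,1\}$. This grid has constant size.

**Lemma 3.4.** *Let $F=\mathbb E f_{x,s}$ for any distribution over pairs $(x,s)$. At least one of the following holds.*

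1. *The origin has error at most $5\xi r$.*
2. *Some $s^*\in S$ has probability at least $0.9$, and $\lambda s^*$ has error at most $5\xi r$ for some $\lambda\in\Lambda$.*

*Proof.* Let $\Phi=\mathbb E\phi_{x,s}$, and let $w$ minimize $\Phi$ over $\mathcal K$. Since $\Phi-2\mu\le F\le\Phi$, it suffices to prove the claim for $\Phi$ with error $4\xi r$. Note that $\phi_{x,s}(0)\le(1+\xi)r$ for every pair.

If $\|w\|\le\xi$, then $\Phi(w)\ge(1-\xi)r(1-r-\xi)\ge(1-3\xi)r$. This gives the first alternative.

Now suppose $\|w\|>\xi$. Every point of $H_{x,s}$ is within $(3+\xi)r$ of $[0,s]$. Therefore
$$\mathbb E\operatorname{dist}(w,[0,s])\le\Phi(w)+(3+\xi)r\le5r.$$
If $\operatorname{dist}(w,[0,s])\le\xi/4$, then $s$ makes an angle of less than $15^\circ$ with $w$. By Lemma 3.2(1), at most one codeword does so. By Markov's inequality such a codeword $s^*$ exists, and it has probability at least $1-20r/\xi\ge0.9$. Its segment is the closest one to $w$, so it is within distance $5r$.

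Let $\lambda_0s^*$ be the projection of $w$ onto $[0,s^*]$, and round $\lambda_0$ down to $\lambda\in\Lambda$. We compare $\lambda s^*$ with $w$.

*Losses with apex $s^*$.* The maximum in (3.1) is convex, at most $(1+\xi)r$ at the origin, and zero at $s^*$. Also $\|\lambda s^*\|\le\|w\|$ and $\|w-s^*\|\ge(1-\lambda_0)\|s^*\|$, because projections are nonexpansive. Hence
$$\phi_{x,s^*}(\lambda s^*)-\phi_{x,s^*}(w)\le(1-\lambda)(1+\xi)r-(1-\lambda_0)(1-\xi)(1-r)r\le3\xi r.$$

*Other losses.* These are $2$-Lipschitz, and $\|w-\lambda s^*\|\le5r+h\le2h$. Their total contribution is at most $(20r/\xi)\cdot4h\le\xi r$. ∎

### 3.3 Proof of Theorem 3.1

**Step 1: Find each apex in secret.** Run projected gradient descent on each loss separately. The condition number is $O(r^{-2})$. After $O(r^{-2}\log d)$ steps, rounding to the lattice recovers that record's apex exactly.

**Step 2: Vote.** Apply Lemma 2.2 to the apexes with half the privacy budget. Call the result $\hat s$, and put $\hat s=0$ if nothing is returned.

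**Step 3: Search the segment.** Spend the other half of the budget on the exponential mechanism over $\{\lambda\hat s:\lambda\in\Lambda\}$, with score $-F$.

Each record determines one vote and changes $F$ by at most $3/n$. So the output is private by composition.

For accuracy, apply Lemma 3.4 to the empirical distribution. The origin is always a candidate. In the second alternative, $\hat s=s^*$ with probability $0.99$, because $\log|S|\lesssim\alpha^2d$. Either way, some candidate has error at most $5\xi r$. With probability $0.99$, Step 3 loses a further $O(1/(n\varepsilon))$, or $O(1/(n\sqrt\rho))$ under zCDP. This is at most $\xi r$, so the total error is below $\alpha$.

For the population statement, use separate halves of the sample in Steps 2 and 3, and apply Lemma 3.4 to the population. In the second alternative, $s^*$ receives three quarters of the votes with probability $0.99$. Since $n\ge C/r$, the multiplicative Chernoff bound shows that, with probability $0.99$, every candidate of population loss $p$ has empirical loss within $(\xi/10)\max\{p,r\}$ of $p$. The best candidate has $p\le2r$, so the selected one has $p\le4r$. Sampling therefore adds at most $\xi r$ to the error. ∎

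## 4 Lower bound with public state

**Theorem 4.1.** *Let $d^{-1/3}\le\alpha\le\alpha_0$ and $n,T\le\exp(\alpha^2d)$. Consider a first-order method whose list of queries $W=(w_1,\dots,w_T)$ satisfies one of the following conditions on $\mathcal F^n$.*

- *(a) $W$ is $(\varepsilon,\delta)$-DP, with $n\le c\sqrt d/\varepsilon$ and $\delta\le c/n$.*
- *(b) There is a fixed law $Q$ with $\mathrm{KL}(\operatorname{Law}(W)\|Q)\le cd$ for every dataset.*

*Then on some dataset in $\mathcal F^n$ whose losses share a minimizer, the error is at least $50\alpha$ with probability at least $0.9$.*

By (2.1), condition (b) covers $\rho$-zCDP when $\rho n^2\le cd$, and $\varepsilon$-DP when $\varepsilon n\le cd$.

### Step 1: A random dataset and its decoy

Draw independently
$$x\sim\mathcal N(0,4r^2I/d),\qquad z_0,z_1,\dots,z_n\sim\mathcal N(0,\mu^2I/d).$$
Given these, draw $s\sim\pi_x$, using $\pi_0$ if $\|x\|>3r$. For $1\le i\le n$, let $x_i$ be the projection of $x+z_i$ onto $B(0,(2+\xi)r)$. The *real run* is the execution of the method on the losses $f_{x_i,s}$. The vector $z_0$ is used only in the analysis.

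The *decoy run* uses the same random coins on the losses $\psi_i^\mu$, where
$$\psi_i(w)=\operatorname{dist}(w,B(x_i,r))+\frac r4\|w\|^2.$$
It does not depend on $s$. We assume nothing about its privacy.

Let $G$ be the event that $\big|\|x\|-2r\big|\le2\mu$ and $\|z_i\|\le2\mu$ for all $i$. By Gaussian concentration, $G$ fails with probability at most $(n+3)e^{-cd}$. On $G$, we have $x_i=x+z_i$.

Call a query $w$ *flagged* if $w\ne0$ and $\langle w,x+z_0\rangle\ge\xi r\|w\|$.

**Lemma 4.2 (Unflagged queries see the decoy).** *Assume $G$. Let $w\in\mathcal K$ be unflagged, let $y$ be its proximal point for $\psi_i$, and let $\theta=(y-x_i)/\|y-x_i\|$. If $\langle\theta,s-x\rangle\le r/2$, then $f_{x_i,s}=\psi_i^\mu$ near $w$, and*
$$f_{x_i,s}(w)-f_{x_i,s}(s)\ge r/2.$$

*Proof.* Since $w$ is unflagged, $\langle w,x\rangle\le2\xi r\|w\|$. Hence $\|w-x\|^2\ge\|x\|^2-4\xi^2r^2$, which gives $\|w-x\|\ge2r-2\mu-3\xi^2r$. Both $\|y-w\|$ and $\|x_i-x\|$ are at most $2\mu$, so
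$$R:=\|y-x_i\|\ge(2-\xi/10)r.$$

Next, $\langle\theta,s-x_i\rangle<r$. Thus the halfspace tangent to $B(x_i,r)$ at $x_i+r\theta$ contains $H_{x_i,s}$, and $\operatorname{dist}(y,H_{x_i,s})=R-r$. Moreover,
$$(1-\xi)r\|y-s\|\le(1-\xi)r(R+1+3r)<R-r,$$
by the bound on $R$ and because $r\le\xi/10$.

These strict inequalities persist near $y$, so $\phi_{x_i,s}=\psi_i$ there. By convexity, $y$ is then also the proximal point for $\phi_{x_i,s}$. By continuity of the proximal point, the two envelopes agree near $w$. Finally, $f_{x_i,s}(w)\ge R-r\ge3r/4$, while $f_{x_i,s}(s)\le r/4$. ∎

### Step 2: Coupling the two runs

Let $v$ be the first flagged query of the real run, normalized to unit length. Put $v=0$ if there is none. Define $v^\circ$ in the same way for the decoy run.

Condition on $x$, the $z_i$ and the coins. This fixes the decoy run, and with it at most $nT$ directions $\theta$ as in Lemma 4.2. The apex still has law $\pi_x$. By Lemma 3.2(2), outside an event of probability
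$$\zeta\le(n+3)e^{-cd}+4nTe^{-r^2d/200}\le5e^{-r^2d/250},$$
the event $G$ holds and all these directions satisfy $\langle\theta,s-x\rangle\le r/2$.

In that case, by induction, the two runs coincide up to and including the first flagged query. Thus $v=v^\circ$. If moreover $v=0$, the output is unflagged, and Lemma 4.2 shows that its error is at least $r/2=50\alpha$.

Both $\zeta$ and $n\sqrt\zeta$ tend to zero as $d$ grows. It therefore suffices to prove $\mathbb P[v\ne0]\le0.05$. Averaging over the random dataset then gives the theorem.

### Step 3a: Bounding the chance of a flag, using fingerprinting

Assume (a), and let $a=\mu^2/(4r^2)$, which is a universal constant. Given the $n+1$ vectors $x+z_i$, the mean of $x$ is $\sum_{i=0}^n(x+z_i)/(n+1+a)$. So $\sum_{i=0}^nz_i-ax$ has conditional mean zero. Since $v^\circ$ is a function of those vectors and the coins,
$$a\,\mathbb E\langle v^\circ,x\rangle=\sum_{i=0}^n\mathbb E\langle v^\circ,z_i\rangle.$$
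By the definition of a flag, $\mathbb E\langle v^\circ,x+z_0\rangle\ge\xi r\,\mathbb P[v^\circ\ne0]$. Therefore
$$a\xi r\,\mathbb P[v^\circ\ne0]\le(1+a)\,\mathbb E\langle v^\circ,z_0\rangle+\sum_{i=1}^n\mathbb E\langle v^\circ,z_i\rangle.\tag{4.1}$$

The vector $v^\circ$ is chosen from at most $T+1$ vectors of norm at most one, all independent of $z_0$. The Gaussian maximal inequality gives
$$\mathbb E\langle v^\circ,z_0\rangle\le\mu\sqrt{2\log(T+1)/d}.\tag{4.2}$$

Now fix $i\ge1$. By Cauchy–Schwarz, replacing $v^\circ$ with $v$ changes $\mathbb E\langle v^\circ,z_i\rangle$ by at most $2\mu\sqrt\zeta$. Let $v'$ be the value of $v$ when record $i$ is built from an independent copy of $z_i$. Write $Y=\langle v,z_i\rangle$ and $Y'=\langle v',z_i\rangle$.

Conditionally on $s$ and all the Gaussian vectors, the two datasets are adjacent in $\mathcal F^n$. So $Y$ and $Y'$ are $(\varepsilon,\delta)$-indistinguishable, and both are bounded by $\|z_i\|$. Integrating the tails of their positive and negative parts, and then removing the conditioning, gives
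$$\mathbb EY\le\mathbb EY'+2\varepsilon\,\mathbb E|Y'|+2\delta\,\mathbb E\|z_i\|\le2\mu\Big(\frac\varepsilon{\sqrt d}+\delta\Big).\tag{4.3}$$
The last step holds because $v'$ is independent of $z_i$.

Substituting (4.2) and (4.3) into (4.1) yields
$$\mathbb P[v\ne0]\lesssim\sqrt{\frac{\log(T+1)}d}+n\Big(\frac{\varepsilon}{\sqrt d}+\delta+\sqrt\zeta\Big).$$
This is at most $0.05$ when $c$ and $\alpha_0$ are small enough.

### Step 3b: Bounding the chance of a flag, using relative entropy

Assume (b). Let $E$ be the event that some nonzero $w$ in $W$ has $\langle w,x\rangle\ge\xi r\|w\|/2$. On $G$, a flag implies $E$.

If $W\sim Q$ is independent of $x$, then $E$ has probability at most $Te^{-\xi^2d/32}\le e^{-\xi^2d/64}$. By convexity, the true joint law of $(x,W)$ has divergence at most $cd$ from this product law. So (2.2) gives
$$\mathbb P[E]\le\frac{64(cd+\log2)}{\xi^2d}.$$
This is at most $0.04$ for small $c$, which completes the proof of Theorem 4.1. ∎

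## 5 Limit on the savings under concentrated privacy

In this section, $\mathcal K$ is any compact convex set of diameter $D$. The records come from any class of $L$-Lipschitz convex losses.

**Theorem 5.1.** *Let $\mathcal A$ be any $\rho$-zCDP algorithm that maps $n$ records to a point of $\mathcal K$. For every $N$, there is a public-state $\rho$-zCDP method on $N$ records, with $\lceil\rho N^2\rceil$ gradient steps, that has the following property.*

*Let $\mathcal X$ be a dataset of size $N$. Suppose that $\mathcal A$, run on $n$ i.i.d. draws from $\mathcal X$, has error at most $\alpha$ on $\mathcal X$ with probability at least $1/2$. Then the method has expected error at most*
$$\alpha+\frac{4LD\,(n+\rho^{-1/2})}{N}.$$

For $\alpha\ge d^{-1/4}$, the population part of Theorem 3.1 satisfies this hypothesis with $n\asymp\alpha\sqrt{d/\rho}$. Theorem 4.1 then forces $N\gtrsim n/\alpha$. So the bound is tight up to a constant factor.

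*Proof.* Let $Q$ be the output law of $\mathcal A$ on an arbitrary fixed dataset. Let $U$ be the convex set of points with error at most $\alpha$ on $\mathcal X$. By (2.1), convexity of relative entropy and (2.2),
$$Q(U)\ge e^{-m},\qquad m:=2\rho n^2+2.$$

Set $T=\lceil\rho N^2\rceil$ and $\sigma^2=2TL^2/(\rho N^2)$. At step $t$, query the mean $w_t$ of
$$Q_t(dw)\propto\exp\Big(-\eta\sum_{j<t}\langle g_j,w\rangle\Big)Q(dw),$$
and set $g_t=\nabla F(w_t)+Z_t$ with $Z_t\sim\mathcal N(0,\sigma^2I)$. Output the average $\bar w$ of the queries. Each $g_t$ is $(\rho/T)$-zCDP, and all queries are functions of the $g_t$. So the method is public-state $\rho$-zCDP.

Consider the potential
$$\Psi_t=\int\exp\Big(-\eta\sum_{j\le t}\langle g_j,w-w_j\rangle\Big)Q(dw).$$
Integrating out $Z_t$ and applying Hoeffding's lemma under $Q_t$ shows that $\Psi_t/\Psi_{t-1}$ has conditional mean at most $\exp(\eta^2D^2(L^2+\sigma^2)/2)$.

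Let $u\in U$ be the mean of $Q$ conditioned on $U$. Jensen's inequality gives $\log\Psi_T\ge-m+\eta\sum_t\langle g_t,w_t-u\rangle$. Taking expectations and using convexity of $F$,
$$\mathbb EF(\bar w)-F(u)\le\frac m{\eta T}+\frac{\eta D^2(L^2+\sigma^2)}2.$$
The best $\eta$ makes the right side $D\sqrt{2m(L^2+\sigma^2)/T}\le LD\sqrt{6m/\rho}/N$. This proves the claim. ∎

## 6 Extensions

### 6.1 Noisy-SGD with convergent privacy accounting

Noisy-SGD iterates $w_{t+1}=\Pi_{\mathcal K}[w_t-\eta(G_t+Z_t)]$ from a fixed starting point. Here $G_t$ is the average gradient on a random batch, and $Z_t\sim\mathcal N(0,\sigma^2I)$. In its range of validity, [AT22, Theorem 3.1] bounds the order-$q$ Rényi loss of the last iterate by $O(q\bar\rho)$, where
$$\bar\rho=\frac{L^2}{n^2\sigma^2}\min\{T,\bar T\},\qquad\bar T=\Big\lceil\frac{Dn}{L\eta}\Big\rceil.$$
For our class, $L=D=2$ and the permitted stepsizes are $\eta\le2\mu$.

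**Corollary 6.1.** *Suppose $\eta\le2\mu$, $\bar\rho\le1$ and $\bar\rho n^2\le cd$, and that $n$ and $\bar T+1$ are at most $\exp(\alpha^2d)$. For every $T$ and every batch size, there is a dataset in $\mathcal F^n$ on which Noisy-SGD has error at least $50\alpha$ with probability at least $0.4$.*

*Proof.* Let $T'=\min\{T,\bar T\}$. The first $T'$ iterates have divergence at most $T'L^2/(2\sigma^2)=\bar\rho n^2/2$ from the iterates obtained with zero gradients. By Theorem 4.1(b), the $T'$-step run fails with probability $0.9$ on some dataset.

Suppose $T>\bar T$. By the diameter-aware amplification bound [AT22, Proposition 3.2], runs of length $\bar T$ on one dataset from any two starting points have final laws within divergence $D^2/(2\eta^2\sigma^2\bar T)\le\bar\rho/2$. By Pinsker's inequality, $w_T$ and $w_{\bar T}$ are therefore within total variation distance $1/2$. ∎

### 6.2 Well-conditioned interpolation

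**Corollary 6.2.** *There are universal constants $0<m<M$ for which the following holds. Consider $2$-Lipschitz, $m$-strongly convex, $M$-smooth losses on $\mathcal K$, and require accuracy whenever all $n$ losses share a minimizer.*

1. *For every $\gamma>0$, a hidden-state $(\varepsilon,\delta)$-DP method finds this minimizer to within distance $\gamma$, with probability $0.9$, from $O(\log(1/\delta)/\varepsilon)$ records.*
2. *A public-state $(\varepsilon,\delta)$-DP method with $n,T\le e^{cd}$ and $\delta\le c/n$ needs $n\gtrsim\sqrt d/\varepsilon$ to reach a small constant error.*

*Proof.* The second part is Theorem 4.1 with $\alpha=\alpha_0$.

For the first part, minimize each loss to within distance $\gamma/(100d^{3/2})$. Round the results to a common randomly shifted lattice of spacing $\gamma/\sqrt d$. A union bound over coordinates shows that they all coincide with probability $0.98$. Release the common value using the first algorithm of Lemma 2.2, and project it onto $\mathcal K$. ∎

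### 6.3 A general-purpose method

The algorithms above treat the records separately and then vote. Hidden state also helps a method that sees only the average loss. The following is a full-batch version of the localization method of [FKT20]. Starting from $y_0=0$, compute
$$y_j=\operatorname*{argmin}_{w\in\mathcal K}\Big\{F(w)+\frac{\|w-y_{j-1}\|^2}{2\eta_j}\Big\}+\eta_j\sigma Z_j,\qquad Z_j\sim\mathcal N(0,I).\tag{6.1}$$
Take $\eta_j=2^{1-j}d$, $J=\lceil2\log_2d\rceil+1$ and $\sigma=\sqrt{8J/\rho}/n$, and output $\Pi_{\mathcal K}(y_J)$. Each minimizer is computed deterministically to within distance $\eta_j/(nd)$, using $\operatorname{poly}(n,d)$ hidden subgradient steps. For $1$-Lipschitz convex losses, the computed point has sensitivity at most $4\eta_j/n$. So the output is $\rho$-zCDP.

**Theorem 6.3.** *There is a distribution over $1$-Lipschitz nonsmooth convex functions $f$ such that, on $n$ copies of $f$, each of the following holds with probability $0.9$.*

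1. *Method (6.1) has error at most $1/d$ if $n\ge C\sqrt{d\log d/\rho}$.*
2. *Any given public-state $\rho$-zCDP method with $T\le\exp(d^{1/9})$ has error at least $cd^{-2/9}$ if $n\le cd^{5/9}/\sqrt\rho$.*

The proof is in Appendix A.2.

## 7 Discussion

Several questions remain open.

- *Dependence on accuracy?* Under approximate privacy, our separation is of order $\sqrt d$, while public-state methods never need more than $\tilde O(\sqrt d/(\alpha\varepsilon))$ records. What is the largest saving as $\alpha\to0$? Under pure privacy, is the factor $1/\alpha^2$ in Theorem 1.3 optimal?
- *Familiar losses?* Does hidden state save samples for generalized linear models? Quadratic losses give no separation, since $d+1$ fixed queries determine them.
- *Other noise schedules?* Corollary 6.1 covers constant stepsize and noise. Can Noisy-SGD with another schedule, and no proximal term, beat every public-state method?

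## Appendix A. Deferred proofs

### A.1 Proof of Lemma 3.2

Let $\nu$ be the uniform measure on the unit sphere. For $x\in B(0,3r)$, write $x=\|x\|e$ with $\|e\|=1$, and consider the slab
$$A_x=\{u:\ |\langle u,e\rangle-\|x\||\le r/8\}.$$
On $[-4r,4r]$, the density of $\langle u,e\rangle$ is at least $c\sqrt d\,e^{-16r^2d}$. Since $r\sqrt d$ is large, $\nu(A_x)\ge e^{-16r^2d}$.

Given $\langle u,e\rangle$, the component of $u$ orthogonal to $e$ is uniform on a sphere of radius at most one in dimension $d-1$. The spherical cap bound gives, for every unit $\theta$,
$$\nu\big(A_x\cap\{\langle\theta,u-x\rangle>r/4\}\big)\le e^{-(d-1)r^2/128}\,\nu(A_x)\le e^{-r^2d/200}\,\nu(A_x).\tag{A.1}$$

Draw $m=\lceil e^{40r^2d}\rceil$ independent points from $\nu$. Intersections of three halfspaces have VC dimension $O(d)$. By the uniform convergence theorem [VC71], with probability $3/4$ the empirical measure of every such set is within $O(\sqrt{d\log m/m})\le e^{-17r^2d}$ of its $\nu$-measure. Also, all pairwise inner products are at most $1/4$, except with probability $m^2e^{-d/32}<1/4$. Fix a sample with both properties.

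By (A.1), at most a fraction $4e^{-r^2d/200}$ of the sample points in $A_x$ have $\langle\theta,u-x\rangle>r/4$. Round each coordinate of each point toward zero to the lattice. This moves each point by at most $r/8$. Let $S$ be the rounded sample, and let $\pi_x$ be uniform on the points that came from $A_x$. Both claims follow. ∎

### A.2 Proof of Theorem 6.3

**Construction.** Set $k=\lfloor d^{1/9}\rfloor$, $p=k^5$, $\tau=k^{-3/2}/4$ and $\beta=\tau/1000$. Let $A$ be a $(d-p)\times d$ standard Gaussian matrix with kernel $V$. Let $u_1,\dots,u_k$ be a uniformly random orthonormal family in $V$. Put
$$s=-k^{-1/2}\sum_ju_j,\qquad\ell_j(w)=\langle u_j,w\rangle+k^{-1/2}-j\tau,$$
and define
$$f(w)=\max\Big\{\operatorname{dist}(w,V),\ \beta\max_{j\le k}\ell_j(w),\ \frac{\beta}{4\sqrt k}\|w-s\|\Big\}.$$
This function is convex, nonnegative and $1$-Lipschitz, and $f(s)=0$.

**Upper bound.** Let $P$ be the projection onto $V$, and let $g=\beta/(8\sqrt k)\asymp k^{-2}$. Then
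$$f(w)\ge\tfrac12\|(I-P)(w-s)\|+g\|P(w-s)\|.$$
So every $v$ with $\|v\|\le1/2$ and $\|Pv\|\le g$ is a subgradient at $s$. The exact minimizer in (6.1) equals $s$ whenever $v_j=(y_{j-1}-s)/\eta_j$ is such a vector.

This holds for $v_1=-s/d$. If it holds at step $j$, then $v_{j+1}$ is within $2/d$ of $2\sigma Z_j$. With probability $1-o(1)$, we have $\|Z_j\|\le2\sqrt d$ and $\|PZ_j\|\le2\sqrt p$ for all $j$. The assumption on $n$ gives $\sigma\le c/\sqrt d$, and $\sqrt{p/d}\le k^{-2}$. So the condition holds at every step, and the output is within $\eta_J\le1/d$ of $s$.

**Lower bound.** Call a query *near* if it is within $2\beta$ of $V$. Let *run $i$* be the execution, with the same coins, on copies of
$$f^{(i)}=\max\Big\{\operatorname{dist}(\cdot,V),\ \beta\max_{j\le i}\ell_j\Big\}.$$
It depends only on $V,u_1,\dots,u_i$ and the coins. Let $q_i$ be its first near query with $|\langle u_i,q_i\rangle|>\tau/4$, and put $q_i=0$ if there is none. With probability $1-o(1)$, all of the following hold.

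1. For all $i<j$, every query $w$ of run $i$ has $|\langle u_j,w\rangle|\le\tau/4$.
2. For all $i$, the projection of $u_i$ onto $\operatorname{span}(q_1,\dots,q_{i-1})$ has norm at most $\tau/8$.
3. $\|A\|_{\rm op}\le3\sqrt d$.

Indeed, in (1) and (2), the relevant vector is conditionally uniform on a sphere in dimension at least $p/2$. The mean norm in (2) is at most $\sqrt{2k/p}\le\tau/16$. By concentration on the sphere, each of the $O(k^2T)$ conditions fails with probability $e^{-\Omega(p\tau^2)}=e^{-\Omega(k^2)}$. Item (3) is the standard bound for Gaussian matrices.

Assume (1)–(3), and let $w$ be a query of run $i$ that precedes $q_i$, or any query of run $i$ if $q_i=0$. If $w$ is not near, then $f$ and $f^{(i)}$ both equal $\operatorname{dist}(\cdot,V)$ around $w$. If $w$ is near, then $\ell_i(w)>\ell_j(w)$ for all $j>i$, and
$$\ell_i(w)>\frac1{2\sqrt k}\ge\frac{\|w-s\|}{4\sqrt k}.$$
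In both cases $f=f^{(i)}$ around $w$, and $f(w)\ge\beta/(2\sqrt k)$. So the real run follows run $i$ up to and including $q_i$. If some $q_i=0$, the error is therefore at least $\beta/(2\sqrt k)\gtrsim d^{-2/9}$.

Otherwise, by (2) and (3), the following event $E$ occurs: the real list contains $k$ points $q_i$, each at distance at least $\tau/8$ from the span of its predecessors, and each with $\|Aq_i\|\le6\beta\sqrt d$.

Suppose instead that the list is independent of $A$, and fix $k$ of its points with this separation. Given the earlier products, $Aq_i$ is an isotropic Gaussian in dimension $d-p\ge d/2$, with coordinate standard deviation at least $\tau/8$. A standard Gaussian in dimension $m$ lies in any given ball of radius $t\sqrt m$ with probability at most $(t\sqrt e)^m$. Here $t\le0.07$, so $\|Aq_i\|\le6\beta\sqrt d$ has conditional probability at most $e^{-d}$. Thus $E$ has probability at most $(Te^{-d})^k\le e^{-kd/2}$ under independence.

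By (2.1) and (2.2), the real probability of $E$ is at most $2(\rho n^2+1)/(kd)$. This is below $0.05$ when $n\le cd^{5/9}/\sqrt\rho$. ∎
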